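\documentclass[11pt,a4paper]{article}
\title{\bf Optimal semi-log-convexity of ${\rm M}/{\rm M}/\infty$ queues\\ at every state and time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\d{\textup{d}}
\def\one{\mathbf{1}}
\def\bn{\mathbf{n}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We find the best constant and all extremal functions in the semi-log-convexity inequality for the ${\rm M}/{\rm M}/\infty$ semigroup, at each state $n\geq1$ and each time $t>0$. It follows that the inequality stated by Chen and Li fails for large times, and that the best replacement for the factor $1/12$ of Gozlan et al is $125/128$. We also prove a matrix inequality for open networks of infinite-server queues. For two or more independent identical queues, its constant is dimension-free and optimal.
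\end{abstract}

\section{Introduction and main results}

Write $\Z_+=\{0,1,2,\dots\}$ and $\N=\{1,2,\dots\}$. The ${\rm M}/{\rm M}/\infty$ queue with arrival rate $\lambda>0$ and service rate $\mu>0$ is the Markov chain $(X_t)_{t\geq0}$ on $\Z_+$ that jumps from $n$ to $n+1$ at rate $\lambda$, and from $n$ to $n-1$ at rate $n\mu$; see \cite{Chafai,GLMRS}. Its semigroup is $A_tf(n)=\E[f(X_t)\mid X_0=n]$. We denote by $\pi_b$ the Poisson law with mean $b$, and for $t>0$ we set
$$
\rho=\frac\lambda\mu,\qquad p=e^{-\mu t},\qquad q=1-p,\qquad x=\frac{\rho q^2}{p}=4\rho\sinh^2\frac{\mu t}2.
$$
The parameter $x$ increases from $0$ to $\infty$ with $t$. Call $f:\Z_+\to[0,\infty)$ \emph{admissible} if $f\not\equiv0$ and $A_tf$ is finite everywhere. This includes every non-zero, non-negative $f\in L^1(\pi_\rho)$.

Let $\Delta_{\rm d}g(n)=g(n+1)+g(n-1)-2g(n)$ for $n\in\N$. Semi-log-convexity means a lower bound on $\Delta_{\rm d}[\log A_tf]$ that does not depend on $f$. Gozlan, Li, Madiman, Roberto and Samson \cite[Proposition 3.1]{GLMRS} obtained
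\begin{equation}\label{old}
\Delta_{\rm d}[\log A_tf](n)\geq\log\left[c\left(1-\frac{p^2}{[p+\rho(1-p)^2]^2}\right)\right]
=\log\left[c\left(1-\frac1{(1+x)^2}\right)\right]
\end{equation}
with $c=1/12$, and left its improvement open \cite[Remark 3.2]{GLMRS}. Chen and Li \cite[Theorem 1.1]{CL} stated \eqref{old} with $c=1$ for all $t>0$ and $n\in\N$.

The latter statement needs a restriction on $t$. Take $\rho=8$, $p=1/2$ and $f=\one_{\{4\}}$, so that $x=4$. By \eqref{kernel} below, $A_tf(0)=A_tf(1)=\pi_4(4)$ and $A_tf(2)=\frac{15}{16}\pi_4(4)$. Hence
$$
\Delta_{\rm d}[\log A_tf](1)=\log\frac{15}{16}<\log\frac{24}{25}=\log\left(1-\frac1{(1+x)^2}\right).
$$
The gap is in step (3)(i) of the proof of \cite[Lemma 2.1]{CL}: the case $m=2$ there requires $x^2\leq2$, which the induction hypothesis does not supply. So the best constant uniform in $n$ has still to be found. Moreover, \eqref{old} does not show how the best bound depends on $n$.

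Much of the interest in such bounds comes from Talagrand's convolution conjecture \cite{Tala}. Its Gaussian version was proved by Eldan and Lee \cite{EldanLee} and Lehec \cite{Lehec}, using a dimension-free lower bound on the Hessian matrix of the logarithm of the Ornstein--Uhlenbeck semigroup. For the Boolean cube, see the recent preprint \cite{LGF}. Bounds like \eqref{old} are also related to non-local Li--Yau inequalities \cite{WZ}.

Our main theorem solves the extremal problem at each $n$ and $t$ separately. For $n,k\in\Z_+$, let
$$
C_{n,k}=\sum_{j=0}^{\min\{n,k\}}\binom nj\binom kj\frac{j!}{x^j},
$$
which is a Charlier polynomial with parameter $-x$. For $n\in\N$, let
$$
R_{n,k}=\frac{C_{n+1,k}\,C_{n-1,k}}{C_{n,k}^2}.
$$

\begin{theorem}\label{main}
Let $t>0$ and $n\in\N$. Put $a=\lfloor x+\frac12\rfloor$ and
$$
\kappa_n=1-\min\{R_{n,n+a-1},\,R_{n,n+a}\}.
$$

{\rm(1)} Every admissible $f$ satisfies
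\begin{equation}\label{main-1}
\Delta_{\rm d}[\log A_tf](n)\geq\log(1-\kappa_n).
\end{equation}
Equality holds if and only if $f$ is a positive multiple of $\one_{\{k\}}$, where $k\in\{n+a-1,n+a\}$ and $R_{n,k}=1-\kappa_n$.

{\rm(2)} We have $\kappa_{n+1}<\kappa_n$ and
\begin{equation}\label{main-2}
2x-1+2\sqrt{x^2+(n-1)x+1}\ \leq\ \frac1{\kappa_n}\ \leq\ 2x+\sqrt{4x^2+4nx+1}.
\end{equation}
\end{theorem}

In particular, this settles the question of the constant in \eqref{old}.

\begin{corollary}\label{cor}
For every $t>0$, every admissible $f$ and every $n\in\N$,
\begin{equation}\label{cor-1}
\Delta_{\rm d}[\log A_tf](n)\geq\log\left(1-\max_{k\in\N}\frac{k\,p^2}{[kp+\rho(1-p)^2]^2}\right).
\end{equation}
Equality is attained at $n=1$ and never at $n\geq2$. For a given $t$, inequality \eqref{old} with $c=1$ holds for all $f$ and $n$ if and only if $x\leq\sqrt2$. The largest $c$ for which \eqref{old} holds for all $f$, $n$ and $t$ is $125/128$, whatever $\lambda$ and $\mu$ are.
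\end{corollary}

\begin{remark}
(1) The two outer terms of \eqref{main-2} differ by less than $2$, uniformly in all parameters. In particular,
$$
\kappa_n\sim\frac1{2\sqrt{nx}}\quad(n\to\infty,\ t\text{ fixed}),\qquad
\kappa_n\sim\frac{e^{-\mu t}}{4\rho}\quad(t\to\infty,\ n\text{ fixed}).
$$
Thus the defect of log-convexity vanishes as $n\to\infty$, uniformly in $f$. Its decay in time has order $e^{-\mu t}$, whereas \eqref{old} with $c=1$ would give $e^{-2\mu t}$.

(2) The left-hand side of \eqref{main-2} exceeds $(1+x)^2$ exactly when $x^3<4(n-1)$. So, throughout the range $x\leq\sqrt2$ where the inequality of \cite{CL} is valid, our closed-form bound is strictly stronger for every $n\geq2$.
\end{remark}

Our second theorem is a counterpart of the Gaussian Hessian bound. Consider a network of $d$ infinite-server queues with Poisson input, observed at a fixed time. The initial customers move independently. One who starts at station $i$ is found at station $j$ with probability $p_{ij}$, and has left with probability $q_i=1-\sum_jp_{ij}$. The numbers of new customers at the stations are independent of these, and have law $\pi_{\mathbf b}=\pi_{b_1}\otimes\dots\otimes\pi_{b_d}$. With $e_1,\dots,e_d$ the standard basis, the transition operator is
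\begin{equation}\label{network}
Bf(\bn)=\int T_1^{n_1}\cdots T_d^{n_d}f\,\d\pi_{\mathbf b},\qquad
T_if=q_if+\sum_{j=1}^dp_{ij}f(\cdot+e_j),
\end{equation}
for $\bn\in\Z_+^d$. For $F:\Z_+^d\to(0,\infty)$, define the symmetric matrix $H[F](\bn)$ by
$$
H[F](\bn)_{ij}=\frac{F(\bn+e_i+e_j)F(\bn)}{F(\bn+e_i)F(\bn+e_j)}-1.
$$
When $d=1$, we have $\log(1+H[F](n-1))=\Delta_{\rm d}[\log F](n)$.

\begin{theorem}\label{matrix}
Assume that all $q_i$ and $b_j$ are positive, and let $x_1,\dots,x_d>0$ satisfy $\sum_ix_ip_{ij}/q_i\leq b_j$ for each $j$. If $f:\Z_+^d\to[0,\infty)$ is non-zero and $Bf$ is finite everywhere, then
\begin{equation}\label{matrix-1}
\langle\xi,H[Bf](\bn)\xi\rangle\geq-\sum_{i=1}^d\frac{\xi_i^2}{4x_i},\qquad \xi\in\R^d,\ \bn\in\Z_+^d.
\end{equation}
In particular, for $d$ independent copies of the ${\rm M}/{\rm M}/\infty$ queue,
\begin{equation}\label{matrix-2}
H[A_t^{\otimes d}f](\bn)\geq-\frac{p}{4\rho(1-p)^2}\,{\rm Id}
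\end{equation}
as quadratic forms. If $d\geq2$, the constant in \eqref{matrix-2} is optimal for each $t>0$ and each $\bn\in\Z_+^d$.
\end{theorem}

So the gain at large states in Theorem \ref{main} has no analogue for the full matrix in higher dimensions. We prove Theorem \ref{main} and Corollary \ref{cor} in Section 2, and Theorem \ref{matrix} in Section 3.

\section{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

Let $\mathcal B(n,p)$ be the binomial law. The Mehler formula \cite[equation (3)]{Chafai} says that, given $X_0=n$, the law of $X_t$ is $\mathcal B(n,p)\ast\pi_{\rho q}$. Therefore
\begin{equation}\label{kernel}
\mathbb P(X_t=k\mid X_0=n)=\sum_{j=0}^{\min\{n,k\}}\binom njp^jq^{n-j}\pi_{\rho q}(k-j)=q^n\pi_{\rho q}(k)\,C_{n,k}.
\end{equation}
Let $J_{n,k}$ be a random variable with
$$
\mathbb P(J_{n,k}=j)=\frac{c_j}{C_{n,k}},\qquad c_j=\binom nj\binom kj\frac{j!}{x^j}.
$$
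It counts the initial customers still present at time $t$, given $X_0=n$ and $X_t=k$. Denote its mean by $m_{n,k}$ and its variance by $V_{n,k}$. Both are symmetric in $(n,k)$ and rational in $x$, and $V_{n,k}>0$ if $n,k\geq1$. We treat $x>0$ as a variable and write $D=x\frac{\d}{\d x}$.

\begin{lemma}\label{identities}
{\rm(1)} Let $n,k\in\Z_+$, $m=m_{n,k}$ and $V=V_{n,k}$. Then
\begin{equation}\label{id-1}
Dm=-V,\qquad V=xm-(n-m)(k-m),\qquad \frac{C_{n+1,k}}{C_{n,k}}=\frac{x+k-m}x.
\end{equation}
If $n\geq1$, then also
\begin{equation}\label{id-2}
\frac{C_{n-1,k}}{C_{n,k}}=\frac{n-m}n,\qquad R_{n,k}=1-\frac V{nx}.
\end{equation}

{\rm(2)} Let $n\in\N$ and $k\in\Z_+$, and put
\begin{equation}\label{notation}
\beta=k+1-n,\qquad u=n-m_{n,k},\qquad v=n-m_{n,k+1},\qquad y=u-v.
\end{equation}
Then $u,v>0$, $0<y<1$, and
\begin{equation}\label{id-3}
(x+u)(v+\beta)=(k+1)x,\qquad V_{n,k+1}=y(v+\beta),\qquad V_{n,k}=u(1-y)-xy.
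\end{equation}
\end{lemma}

\begin{proof}
(1) Since $Dc_j=-jc_j$, we have $Dm=-V$. Summing the relation $x(j+1)c_{j+1}=(n-j)(k-j)c_j$ over $j$ gives
$$
xm=\E[(n-J_{n,k})(k-J_{n,k})]=(n-m)(k-m)+V.
$$
Pascal's rule gives $C_{n+1,k}=\sum_j(1+\frac{k-j}x)c_j$. The identity $\binom{n-1}j=\frac{n-j}n\binom nj$ gives $C_{n-1,k}=\sum_j\frac{n-j}nc_j$. These are the two ratio formulas. Multiplying them, we get $nxR_{n,k}=(n-m)(x+k-m)=nx-V$.

(2) By \eqref{id-2}, $u,v>0$. Exchanging the two indices in the ratio formulas yields
$$
\frac{C_{n,k+1}}{C_{n,k}}=\frac{x+u}x,\qquad\frac{C_{n,k}}{C_{n,k+1}}=\frac{v+\beta}{k+1}.
$$
So $v+\beta>0$ and the first identity in \eqref{id-3} holds. It can be written as $x(n-v)=u(v+\beta)$. Hence, by \eqref{id-1},
\begin{align*}
V_{n,k+1}&=x(n-v)-v(v+\beta)=y(v+\beta),\\
V_{n,k}&=x(n-v)-xy-u(u+\beta-1)=u(1-y)-xy.
\end{align*}
The first line shows that $y>0$, and the second then shows that $y<1$.
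\end{proof}

The main step is to locate the minimum of $k\mapsto R_{n,k}$.

\begin{lemma}\label{keylemma}
Let $n\in\N$, $k\in\Z_+$ and $\beta=k+1-n$. Then
\begin{align*}
R_{n,k+1}&>R_{n,k}\quad\text{if }x\leq\beta-\tfrac12,\\
R_{n,k+1}&<R_{n,k}\quad\text{if }x\geq\beta+\tfrac12\text{ or }\beta\leq0.
\end{align*}
\end{lemma}

\begin{remark}
The proofs of Lemmas \ref{keylemma} and \ref{explicit} rest on the sign analysis of Riccati equations. This technique is well established for ratios of special functions. See Segura \cite{Segura1,Segura2}, whose results include Tur\'an-type inequalities for Laguerre functions of negative argument. Here we use it to compare the Tur\'an ratios at two consecutive parameters.
\end{remark}

\begin{proof}[Proof of Lemma \ref{keylemma}]
We use the notation \eqref{notation} and set
$$
h=\frac{Dy}{y(1-y)}.
$$
Since $Dy=V_{n,k}-V_{n,k+1}=nx(R_{n,k+1}-R_{n,k})$, we have to find the sign of $h$. By Lemma \ref{identities},
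\begin{equation}\label{system}
Dv=y(v+\beta),\qquad Dy=v(1-2y)-y(x+\beta-1+y).
\end{equation}
Differentiate the second equation, and then use it to eliminate $v(1-2y)$:
\begin{align*}
D^2y&=y(v+\beta)(1-2y)-xy-(x+\beta-1+2v+2y)Dy\\
&=y(1-y)(\beta-x-y)-(x+\beta-1+2v+y)Dy.
\end{align*}
As $Dh=\frac{D^2y}{y(1-y)}-(1-2y)h^2$, it follows that
\begin{equation}\label{riccati}
Dh=(1-h)(\beta+h)-x(1+h)-2vh-y(1-h)(1+2h).
\end{equation}
In particular,
\begin{equation}\label{zero}
Dh=\beta-x-y\quad\text{at every zero of }h.
\end{equation}
The second equation of \eqref{system} can also be written as
\begin{equation}\label{constraint}
v(1-2y)=(x+\beta-1+h)y+(1-h)y^2.
\end{equation}
Note that $n$ and $k$ enter the coefficients of \eqref{riccati} and \eqref{constraint} only through $\beta$.

(1) Let $\beta\leq0$, that is, $k+1\leq n$. As $x\downarrow0$ we have $m_{n,k}\to k$ and $m_{n,k+1}\to k+1$, so $y\to1$. Since $y<1$, the function $h$ is negative at arbitrarily small values of $x$. By \eqref{zero}, $Dh<0$ at every zero, so $h$ cannot reach zero from below. Thus $h<0$ on $(0,\infty)$.

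(2) Let $\beta\geq1$. We show that $h>0$ on $(0,\beta-\frac12]$. The variable $n-J_{n,k+1}$ takes the value $i\in\{0,\dots,n\}$ with probability proportional to
\begin{equation}\label{weights}
\frac{x^i}{i!\,(n-i)!\,(i+\beta)!}.
\end{equation}
The same holds for $n-J_{n,k}$ with $\beta-1$ in place of $\beta$. Hence, as $x\downarrow0$,
$$
u=\frac{nx}{\beta}+O(x^2),\qquad v=\frac{nx}{\beta+1}+O(x^2),\qquad y=\frac{nx}{\beta(\beta+1)}+O(x^2).
$$
So the rational function $h$ is regular at $0$, with $h(0)=1$. Comparing the terms of order $x$ in \eqref{riccati} gives
\begin{equation}\label{expansion}
h=1-\frac{2(\beta+1+n)}{(\beta+1)(\beta+2)}\,x+O(x^2).
\end{equation}
Suppose that $h$ has a positive zero, and let $x_0$ be the smallest one. Then $Dh(x_0)\leq0$, so $x_0\geq\beta-y(x_0)$ by \eqref{zero}. The right-hand side of \eqref{constraint} is positive at $x_0$, so $y(x_0)<\frac12$. Therefore $x_0>\beta-\frac12$, as required.

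(3) Let $\beta\geq1$ and $x_*=\sqrt{\beta(\beta+1)}\in(\beta,\beta+\frac12)$. We show that $h<0$ on $(x_*,\infty)$. By \eqref{zero}, $Dh<0$ at every zero of $h$ in $[x_*,\infty)$. It is therefore enough to prove that $h(x_*)\leq0$.

(i) Let $n=1$, and denote the functions $v,y,h$ in this case by $\bar v,\bar y,\bar h$. From $m_{1,k}=k/(x+k)$ and $k=\beta$, we find
$$
\bar v=\frac x{x+\beta+1},\qquad\bar y=\frac x{(x+\beta)(x+\beta+1)},\qquad
\bar h=\frac{\beta(\beta+1)-x^2}{(x+\beta)^2+\beta}.
$$
Thus $\bar h(x_*)=0$, and $0\leq\bar h<1$ on $(0,x_*]$.

(ii) Let $n\geq2$. We compare $h$ with the function $\bar h$ that has the same $\beta$. The weights \eqref{weights} at $i=1$ and $i=0$ have ratio $nx/(\beta+1)$, so
$$
v\geq\mathbb P(n-J_{n,k+1}\geq1)\geq\frac{nx}{nx+\beta+1}>\bar v.
$$
By \eqref{expansion}, $h<\bar h$ for small $x>0$. Suppose that $h$ and $\bar h$ first meet at some $x_0\in(0,x_*]$, with common value $h_0\in[0,1)$. Then $D(h-\bar h)(x_0)\geq0$.

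By \eqref{constraint}, both $y(x_0)$ and $\bar y(x_0)$ lie in $(0,\frac12)$, and at $x_0$ we have $v=\psi(y)$ and $\bar v=\psi(\bar y)$, where
$$
\psi(s)=\frac{(x_0+\beta-1+h_0)s+(1-h_0)s^2}{1-2s}.
$$
The function $\psi$ is increasing on $(0,\frac12)$, so $y(x_0)>\bar y(x_0)$. Now \eqref{riccati} gives, at $x_0$,
$$
D(h-\bar h)=-2h_0(v-\bar v)-(1-h_0)(1+2h_0)(y-\bar y)<0,
$$
a contradiction. Hence $h(x_*)<\bar h(x_*)=0$.

Steps (1)--(3) cover all the cases in the lemma.
\end{proof}

The next lemma provides the closed-form bound.

\begin{lemma}\label{explicit}
For all $n,k\in\N$ and $x>0$,
\begin{equation}\label{explicit-1}
\frac1{1-R_{n,k}}\geq2x-1+2\sqrt{x^2+(n-1)x+1}.
\end{equation}
\end{lemma}

\begin{proof}
(1) Let $n=1$. Then $J_{1,k}$ is a Bernoulli variable with mean $k/(x+k)$, and \eqref{id-2} gives
\begin{equation}\label{R1}
1-R_{1,k}=\frac k{(x+k)^2}.
\end{equation}
The reciprocal is $2x+k+\frac{x^2}k\geq2x-1+k+\frac{x^2+1}k\geq2x-1+2\sqrt{x^2+1}$.

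(2) Let $n\geq2$. Write $V=V_{n,k}$, $u=n-m_{n,k}$, and
$$
w=\frac{R_{n,k}}{1-R_{n,k}}=\frac{nx}V-1>0,\qquad Q=\frac{w(w+4)}{4x(w+n+1)}.
$$
The left-hand side of \eqref{explicit-1} is $w+1$. Solving a quadratic inequality in $w$ shows that \eqref{explicit-1} is equivalent to $Q\geq1$.

We first derive a differential inequality that does not contain $k$. By \eqref{id-1}, we have $Du=V$ and $V=x(n-u)-u(u+k-n)$. The latter means that $u(x+u+k-n)=nx-V=Vw$. Consequently,
\begin{align*}
DV&=x(n-u)-(x+2u+k-n)V\\
&=nx-u(x+V)-\frac{V^2w}u\ \leq\ nx-2V\sqrt{(x+V)w},
\end{align*}
by the arithmetic-geometric mean inequality. Since $Dw=(w+1)(1-DV/V)$ and $x+V=x(w+n+1)/(w+1)$, we obtain
\begin{equation}\label{diffineq}
Dw\geq2\sqrt{xw(w+1)(w+n+1)}-w(w+1).
\end{equation}

At a point where $Q<1$, inequality \eqref{diffineq} implies
\begin{align*}
\frac{Dw}w&>\sqrt{(w+1)(w+4)}-w-1=1+\frac w{\sqrt{(w+1)(w+4)}+w+2}\\
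&>1+\frac w{2w+6}>\frac{w^2+7w+12}{w^2+6w+12}.
\end{align*}
Because $n\geq2$, we also have
$$
1+\frac w{w+4}-\frac w{w+n+1}\geq1-\frac w{(w+3)(w+4)}=\frac{w^2+6w+12}{w^2+7w+12}.
$$
So at such a point
$$
D\log Q=\left(1+\frac w{w+4}-\frac w{w+n+1}\right)\frac{Dw}w-1>0.
$$
It follows that if $Q(x_0)<1$ for some $x_0>0$, then $Q\leq Q(x_0)<1$ on all of $(0,x_0]$.

We rule this out by letting $x\downarrow0$, where
$$
C_{n,k}\sim\frac{\max\{n,k\}!}{|n-k|!}\,x^{-\min\{n,k\}}.
$$
If $k\neq n$, then $R_{n,k}$ has a positive limit, so $Q\to\infty$. If $k=n$, then $R_{n,n}\sim(n+1)x$, so $Q\to1$. Hence $Q\geq1$ everywhere.
\end{proof}

To pass from the kernel to a general $f$ we use the Cauchy--Schwarz inequality, as in \cite{CL}; see \cite{WZ} for a general principle of reduction to the kernel. The device of splitting off one Bernoulli variable, used in part (2) below, also appears in \cite{CL}.

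\begin{proof}[Proof of Theorem \ref{main}]
(1) We have $a-\frac12\leq x<a+\frac12$. Let $\beta=k+1-n$. If $k\geq n+a$, then $x<\beta-\frac12$. If $k\leq n+a-2$, then $x\geq\beta+\frac12$. By Lemma \ref{keylemma}, the sequence $k\mapsto R_{n,k}$ is strictly decreasing up to $k=n+a-1$ and strictly increasing from $k=n+a$ on. Hence
\begin{equation}\label{minimum}
1-\kappa_n=\min_{k\in\Z_+}R_{n,k},
\end{equation}
and every minimizer belongs to $\{n+a-1,n+a\}$.

Let $f$ be admissible and put $\omega_k=f(k)\pi_{\rho q}(k)$. By \eqref{kernel} and \eqref{minimum},
\begin{align*}
A_tf(n+1)A_tf(n-1)&=q^{2n}\Big(\sum_k\omega_kC_{n+1,k}\Big)\Big(\sum_k\omega_kC_{n-1,k}\Big)\\
&\geq q^{2n}\Big(\sum_k\omega_k\sqrt{R_{n,k}}\,C_{n,k}\Big)^2\geq(1-\kappa_n)A_tf(n)^2.
\end{align*}
This proves \eqref{main-1}. The first inequality is an equality exactly when
$$
\frac{C_{n+1,k}}{C_{n-1,k}}=\frac{n(x+k-m_{n,k})}{x(n-m_{n,k})}
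$$
is constant on the support of $f$. Since $0<y<1$ in Lemma \ref{identities}, both $m_{n,k}$ and $k-m_{n,k}$ are strictly increasing in $k$, and so is this ratio. Thus the first inequality is an equality exactly when the support is a single point $k$. The second is then an equality exactly when $R_{n,k}=1-\kappa_n$.

(2) Let $f=\one_{\{k\}}$ be extremal at $n+1$. By part (1), $k\geq n+a\geq1$. Since $\mathcal B(j+1,p)=\mathcal B(j,p)\ast\mathcal B(1,p)$, we have $A_tf(j+1)=A_tg(j)$ for all $j\in\Z_+$, where $g=q\one_{\{k\}}+p\one_{\{k-1\}}$. The support of $g$ has two points, so part (1) gives
$$
\log(1-\kappa_{n+1})=\Delta_{\rm d}[\log A_tg](n)>\log(1-\kappa_n).
$$
Thus $\kappa_{n+1}<\kappa_n$.

The first inequality in \eqref{main-2} follows from \eqref{minimum} and Lemma \ref{explicit}, because $R_{n,0}=1>R_{n,1}$. For the second, note that \eqref{id-3} yields
$$
u=V_{n,k}+(x+u)y=V_{n,k}+(x+u)^2\,\frac{V_{n,k+1}}{(k+1)x}.
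$$
Exchange $n$ and $k$ in this identity, and put $z_k=k-m_{n,k}$. By \eqref{id-2}, \eqref{minimum} and $\kappa_{n+1}<\kappa_n$, for every $k\in\N$,
$$
z_k=V_{n,k}+(x+z_k)^2\,\frac{V_{n+1,k}}{(n+1)x}\leq\kappa_n\big[nx+(x+z_k)^2\big].
$$
That is,
\begin{equation}\label{upper}
\frac1{\kappa_n}\leq2x+z_k+\frac{x^2+nx}{z_k}.
\end{equation}
Let $S=\sqrt{4x^2+4nx+1}>1$. The sequence $(z_k)$ starts at $z_0=0$, has increments in $(0,1)$, and tends to infinity because $z_k\geq k-n$. So some $z_k$ with $k\geq1$ lies in $[\frac{S-1}2,\frac{S+1}2]$. For this $k$ we have $z_k^2-Sz_k+x^2+nx\leq0$, and \eqref{upper} gives $1/\kappa_n\leq2x+S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{R1} and \eqref{minimum}, $\kappa_1=\max_{k\in\N}k/(x+k)^2$. So the right-hand side of \eqref{cor-1} is $\log(1-\kappa_1)$, and \eqref{cor-1} and its equality cases follow from Theorem \ref{main}. The identity
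$$
k(1+x)^2-(x+k)^2=(k-1)(x^2-k)
$$
shows that $\kappa_1=(1+x)^{-2}$ if $x\leq\sqrt2$, and that $\kappa_1>(1+x)^{-2}$ otherwise. This proves the assertion about $c=1$.

If $x>\sqrt2$, then $\kappa_1\leq1/(4x)$ and
$$
1-\frac1{4x}-\frac{125}{128}\left(1-\frac1{(1+x)^2}\right)=\frac{(x-4)^2(3x-2)}{128\,x(1+x)^2}\geq0.
$$
Hence \eqref{old} always holds with $c=125/128$. At the time when $x=4$, we have $\kappa_1=1/16=1/(4x)$ and the last display vanishes. So $c$ cannot be increased.
\end{proof}

\section{Proof of Theorem \ref{matrix}}

As in the Gaussian case (see \cite[Section 2]{GLMRS}), we split the matrix into a covariance and an explicit negative term.

\begin{proof}[Proof of Theorem \ref{matrix}]
(1) Fix $\bn$, and write $F=Bf$, $H=H[F](\bn)$ and $g=T_1^{n_1}\cdots T_d^{n_d}f$. The function $F$ is positive, because $T_if\geq q_if$ and $\pi_{\mathbf b}$ has full support. Let $K=(K_1,\dots,K_d)$ have law $g\,\d\pi_{\mathbf b}/F(\bn)$, and put
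$$
\theta_{ij}=\frac{p_{ij}}{q_ib_j},\qquad L_i=1+\sum_j\theta_{ij}K_j,\qquad\ell_i=\E L_i.
$$
The form of the Poisson weights gives
\begin{align*}
\frac1{F(\bn)}\int g(\cdot+e_j)\,\d\pi_{\mathbf b}&=\frac{\E K_j}{b_j},\\
\frac1{F(\bn)}\int g(\cdot+e_j+e_{j'})\,\d\pi_{\mathbf b}&=\frac{\E[K_jK_{j'}-\one_{\{j=j'\}}K_j]}{b_jb_{j'}}.
\end{align*}
The operators $T_i$ commute, so \eqref{network} implies
$$
\frac{F(\bn+e_i)}{q_iF(\bn)}=\ell_i,\qquad
\frac{F(\bn+e_i+e_l)}{q_iq_lF(\bn)}=\E\Big[L_iL_l-\sum_j\theta_{ij}\theta_{lj}K_j\Big].
$$
Since $F$ is finite, the first identity shows that $L_i$ is integrable, and hence so is $\sum_j\theta_{ij}\theta_{lj}K_j$. The second then shows that $L_i$ is square integrable. Therefore
$$
\langle\xi,H\xi\rangle={\rm Var}\Big(\sum_i\frac{\xi_iL_i}{\ell_i}\Big)-\E\sum_jK_j\Big(\sum_i\frac{\theta_{ij}\xi_i}{\ell_i}\Big)^2.
$$
By assumption, $\sum_ix_i\theta_{ij}\leq1$ for every $j$. Dropping the variance and applying the Cauchy--Schwarz inequality, we get
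$$
\langle\xi,H\xi\rangle\geq-\E\sum_jK_j\sum_i\frac{\theta_{ij}\xi_i^2}{x_i\ell_i^2}
=-\sum_i\frac{\ell_i-1}{\ell_i^2}\,\frac{\xi_i^2}{x_i}\geq-\sum_i\frac{\xi_i^2}{4x_i}.
$$
This is \eqref{matrix-1}. For independent copies, $p_{ij}=p\one_{\{i=j\}}$, $q_i=q$ and $b_j=\rho q$. We may then take $x_i=x$, which gives \eqref{matrix-2}.

(2) Let $d\geq2$, and fix $t>0$ and $\bn$. For an integer $k>x$, put $\varepsilon=x/k$. By \eqref{kernel}, there is a positive linear combination $f$ of the indicators of $\{\mathbf j:j_1=j_2=0\}$ and $\{\mathbf j:j_1=j_2=k\}$ such that
$$
A_t^{\otimes d}f(\mathbf j)=q^{j_1+j_2}\left(1-\varepsilon+\varepsilon\,\frac{C_{j_1,k}C_{j_2,k}}{C_{n_1,k}C_{n_2,k}}\right),\qquad\mathbf j\in\Z_+^d.
$$
The factor $q^{j_1+j_2}$ does not affect $H=H[A_t^{\otimes d}f](\bn)$. For $i=1,2$, let
$$
r_i=\frac{C_{n_i+1,k}}{C_{n_i,k}},\qquad r_i'=\frac{C_{n_i+2,k}}{C_{n_i+1,k}},\qquad\ell_i=1-\varepsilon+\varepsilon r_i,
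$$
and take $\xi=(\ell_1,-\ell_2,0,\dots,0)$. Then
\begin{align*}
\langle\xi,H\xi\rangle&=\varepsilon(r_1r_1'+r_2r_2'-2r_1r_2)-(\ell_1-\ell_2)^2\\
&=\varepsilon(1-\varepsilon)(r_1-r_2)^2-\sum_{i=1}^2\varepsilon r_i(r_i-r_i').
\end{align*}
For fixed $n$ and $0\leq j\leq n$, the weight $c_j$ is a polynomial of degree $j$ in $k$. So $m_{n,k}\to n$ as $k\to\infty$. By \eqref{id-1}, it follows that $r_i=k/x+O(1)$ and $r_i-r_i'\to1/x$. Hence $\varepsilon r_i\to1$, $|\xi|^2\to8$ and $\langle\xi,H\xi\rangle\to-2/x$. Thus
$$
\frac{\langle\xi,H\xi\rangle}{|\xi|^2}\longrightarrow-\frac1{4x}=-\frac p{4\rho(1-p)^2},
$$
and the constant in \eqref{matrix-2} is optimal.
\end{proof}

\end{document}
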